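# Last-Iterate Convergence at the Statistical Rate from Sampled Play in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that two players who learn a zero-sum extensive-form game only from the episodes they play can approach equilibrium, in the last iterate, almost as fast as one can estimate the bias of a coin. Each information set runs optimistic multiplicative weights on sampled counterfactual values, with a moving average as its prediction. The players share a step-size schedule and explore with vanishing probability. Neither needs to see the other's actions. In every finite two-player zero-sum game with perfect recall, the behavioral profile converges almost surely to a Nash equilibrium. Its exploitability after $t$ episodes is $O(\ell_t\sqrt{\log\log t/t})$, where the schedule $\ell_t\to\infty$ may grow arbitrarily slowly. The equilibrium need not be unique, pure or fully mixed. The implicit constant depends on the game and the sample path, so the result is consistent with the known $t^{-1/4}$ barrier for guarantees that are uniform over games. The same rate holds for external and chance sampling, without exploration. We also show that no method learning from episodes achieves $o(\sqrt{\log\log t/t})$ in every game.

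## 1 Introduction

This paper determines, up to an arbitrarily slowly growing factor, the best almost-sure rate at which sampled self-play can converge in every zero-sum extensive-form game (EFG). Large EFGs are solved by sampling. Monte Carlo counterfactual regret minimization updates each information set from noisy counterfactual values, and its average strategy has exploitability of order $t^{-1/2}$ (Zinkevich et al., 2007; Lanctot et al., 2009). The strategies it actually plays carry no such guarantee.

Anonymous (2026) recently showed that independent local updates can make the played strategies converge. Their method, Behavioral OGDA, applies optimistic gradient steps to ordinary counterfactual values. Their theorems assume exact values and give no rate, and they leave both rates and sampling open.

Sampling appears to be expensive for the last iterate. Suppose that each player sees only its own trajectory and payoff. The best known rate for general games is then $\widetilde O(t^{-1/4})$ (Fiegel et al., 2026). This exponent is optimal for uncoupled methods whose mean-square guarantee is uniform over games (Fiegel et al., 2025). The exponent $1/2$ has been reached in matrix games that have a unique pure equilibrium (Ito et al., 2025), and in matrix games where the opponent's actions are observed (Hait et al., 2026). These results leave open whether any *fixed* game forces a general-purpose learner to pay the price.

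We show that none does. One local rule, with no game-dependent parameter, attains the exponent $1/2$ almost surely in every finite two-player zero-sum game with perfect recall. We know of no earlier result of this kind even for matrix games. The guarantee is asymptotic: we do not bound its constant, and we claim no rate in expectation.

Table 1: Last-iterate guarantees, with logarithmic factors omitted. "Own" feedback consists of a player's own trajectory and payoff.

| Reference | Games | Feedback | Rate | Constant |
|---|---|---|---|---|
| Anonymous (2026) | EFGs | Exact values | None | – |
| Zhao et al. (2025) | EFGs | Own | $t^{-1/8}$ | Uniform in payoffs |
| Fiegel et al. (2026) | Matrix games, EFGs | Own | $t^{-1/4}$ | Uniform in payoffs |
| Ito et al. (2025) | Matrix, unique pure equilibrium | Own | $t^{-1/2}$ | Depends on game |
| Hait et al. (2026) | Matrix games | Own, opponent's actions | $t^{-1/2}$ | Uniform in payoffs |
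| This work | EFGs | Own | $t^{-1/2}$ | Depends on game and path |

The rate comes from equilibrium selection. Actions used in some equilibrium keep probability bounded away from zero, so they are estimated accurately. The remaining actions must be played rarely, so they are estimated poorly. We prove that the dynamics converge to an equilibrium at which every first deviation to such an action is strictly unprofitable. The poor estimates therefore stop mattering.

## 2 Related Literature

Under exact feedback, Lee et al. (2021) prove linear last-iterate convergence of dilated optimistic multiplicative weights when the equilibrium is unique. A recent preprint proves linear convergence of optimistic multiplicative weights in general zero-sum games and extends it to the sequence form (arXiv:2612.48891). That is the closest noiseless counterpart of our result. In behavioral form, Zhang et al. (2025) derive a weighted Minty condition when an equilibrium has full reach. Anonymous (2026) treat all games by weighting each information set with its reach under a strictly complementary equilibrium and using that equilibrium's dual slacks. We take both devices from them.

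Under bandit feedback, uniform last-iterate rates were developed by Cai et al. (2023), Zhao et al. (2025), and Fiegel et al. (2025; 2026). Those bounds are non-asymptotic, and ours does not imply them. For unconstrained affine problems with noisy gradients, Hsieh et al. (2020) reach the exponent $1/2$ by extrapolating with a larger step than they update with. Their setting has neither boundaries nor importance weights.

Our update combines optimism (Rakhlin & Sridharan, 2013) with an older form of damping. Related dynamics include the lagging anchor (Dahl, 2002), derivative action (Shamma & Arslan, 2005), and the moving magnet (Sokota et al., 2023). Gao & Pavel (2024) prove asymptotic convergence of second-order mirror descent, including with noise, using a potential for both the strategy and its lagging copy. Our contribution is the rate and the selection property behind it. The proof also uses two classical techniques: adding the future noise to the state (Kushner & Yin, 2003), and Lyapunov matrices for slowly varying linear systems (Desoer, 1969).

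## 3 Preliminaries

**Extensive-form games.** We fix a finite two-player zero-sum game with perfect recall and payoffs in $[-1,1]$. Player $i$ has information sets $\mathcal I_i$, and $\mathcal I=\mathcal I_1\cup\mathcal I_2$. A behavioral profile $\pi$ gives a distribution $\pi_I$ on the actions $\mathcal A(I)$ at each $I\in\mathcal I$. We write $\mathcal C(Ia)$ for the same player's information sets that come next after action $a$ at $I$.

**Reach probabilities and realization plans.** The own reach $\rho^\pi(I)$ is the product of the acting player's probabilities on the path to $I$. The realization pair $Z(\pi)=(x,y)$ has coordinates $Z_{Ia}=\rho^\pi(I)\pi_I(a)$, and a coordinate equal to one for each player's empty sequence. The expected utilities are $U_1=x^{\mathsf T}Ay=-U_2$ for a matrix $A$ (von Stengel, 1996). The linear map $W(x,y):=(Ay,-A^{\mathsf T}x)$ is skew-symmetric. The exploitability is
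$$\mathrm{Expl}(\pi):=\max_{\sigma_1}U_1(\sigma_1,\pi_2)-\min_{\sigma_2}U_1(\pi_1,\sigma_2).$$

**Counterfactual values.** The counterfactual values are defined from the leaves upward by
$$v_{Ia}(\pi)=(WZ(\pi))_{Ia}+\sum_{J\in\mathcal C(Ia)}\langle\pi_J,v_J(\pi)\rangle. \tag{1}$$
For every strategy $\sigma_i$ they satisfy the performance-difference identity (see Anonymous, 2026, Lemma B.18)
$$U_i(\sigma_i,\pi_{-i})-U_i(\pi)=\sum_{I\in\mathcal I_i}\rho^{\sigma}(I)\langle\sigma_I-\pi_I,v_I(\pi)\rangle. \tag{2}$$

**Essential actions.** The Goldman–Tucker theorem, applied to the sequence-form linear programs, gives the following fact (Goldman & Tucker, 1956; Anonymous, 2026, Lemma B.15). There are an equilibrium $\pi^{\rm sc}$, with realization pair $Z^{\rm sc}$, and a vector $s\ge0$ that is positive exactly where $Z^{\rm sc}$ vanishes, such that every profile $\pi$ satisfies
$$U_1(\pi_1^{\rm sc},\pi_2)-U_1(\pi_1,\pi_2^{\rm sc})=-\langle WZ^{\rm sc},Z(\pi)\rangle=\langle s,Z(\pi)\rangle. \tag{3}$$
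Let $\mathcal J:=\{I:\rho^{\pi^{\rm sc}}(I)>0\}$. For $I\in\mathcal J$, let $\mathcal A^+(I)$ be the support of $\pi_I^{\rm sc}$. A pair $Ia$ is *essential* if $I\in\mathcal J$ and $a\in\mathcal A^+(I)$. The algorithm does not know these sets.

## 4 Algorithm

**Optimistic updates.** Each information set stores a cumulative score $S_I$ and a prediction $M_I$. Write $\mathrm{softmax}(\theta)_a:=e^{\theta_a}/\sum_be^{\theta_b}$.

> **Algorithm 1: Behavioral optimistic weights with averaged predictions**
>
> Set $S^1=M^1=0$. In each round $t=1,2,\dots$:
>
> 1. Set $\pi_I^t=\mathrm{softmax}(S_I^t+M_I^t)$ at every $I$.
> 2. Obtain an estimate $\hat v^t$ of $v^t:=v(\pi^t)$.
> 3. Set $S^{t+1}=S^t+\eta_t\hat v^t$ and $M^{t+1}=(1-\eta_t)M^t+\eta_t\hat v^t$.

**Step sizes.** Both players use $\eta_t=\ell_t/t$. We call $\ell$ *admissible* if $0<\ell_1\le1$, the sequence $\ell_t$ is nondecreasing and unbounded, and $\ell_tt^{-1/20}$ is nonincreasing. Then $\eta_t$ is nonincreasing, $\eta_t\le t^{-19/20}$, and $\sum_t\eta_t=\infty$.

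One example is $\ell_t=1+(\log t)/20$. Slower growth is also allowed. If $f_t$ increases from $f_1=1$ to infinity, then $\ell_1=1$ and $\ell_{t+1}=\min\{f_{t+1},\ell_t(1+1/t)^{1/20}\}$ define an admissible sequence below $f$.

**Sampled values.** Let $\mathcal F_t$ be the history before round $t$, and let $Z^t:=Z(\pi^t)$. We assume that there is a constant $K$ such that, for all $t$ and all pairs $Ia$,
$$\big|\mathbb E[\hat v^t_{Ia}\mid\mathcal F_t]-v^t_{Ia}\big|\le\frac K{\sqrt t},\qquad \mathbb E[(\hat v^t_{Ia})^2\mid\mathcal F_t]\le K\sqrt t,\qquad |\hat v^t_{Ia}|\le\frac K{Z^t_{Ia}}. \tag{4}$$
Every bounded unbiased estimate satisfies (4). This covers exact values, chance sampling, and external sampling. It also covers their alternating versions, since evaluating player 2 against $\pi_1^{t+1}$ adds a bias of $O(\eta_t)$.

**Trajectory feedback.** Here each round is one episode, and each player observes only its own information sets, actions, and payoff. With probability $\varepsilon_t=1/(2\sqrt t)$, a player privately decides to act uniformly at random throughout the episode. Otherwise it follows $\pi^t$. The realization pair actually played is therefore
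$$\check Z^t=(1-\varepsilon_t)Z^t+\varepsilon_tZ^{\rm unif},$$
where $Z^{\rm unif}$ is that of the uniform profile. Suppose that a player receives payoff $u$ and that its last decision was $b$ at $J$. It uses the outcome-sampling estimate (Lanctot et al., 2009)
$$\hat v^t_{Ia}=\frac{u}{Z^t_{Ia}}\cdot\frac{Z^t_{Jb}}{\check Z^t_{Jb}}\quad\text{if it chose }a\text{ at }I\text{ in this episode},\qquad\hat v^t_{Ia}=0\quad\text{otherwise}. \tag{5}$$
Every quantity in (5) is available along the player's own path, so the tree need not be known in advance. The decay of $M$ at unvisited information sets can be postponed until their next visit.

## 5 Comparison with Behavioral OGDA

### 5.1 What Changes in the Local Update

Behavioral OGDA predicts the next value by the previous one. This dissipates potential at order $\eta^2$ per round, and sampling noise adds potential at the same order. Our prediction averages about $1/\eta_t$ samples and dissipates at order $\eta_t$.

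The update has a second reading. With $\theta=S+M$ and $\bar\theta=S-M$, it becomes
$$\theta^{t+1}=\theta^t+\eta_t\big(2\hat v^t-\tfrac12(\theta^t-\bar\theta^t)\big),\qquad\bar\theta^{t+1}=\bar\theta^t+\tfrac{\eta_t}2(\theta^t-\bar\theta^t).$$
Thus the scores are attracted to a lagging copy of themselves. As in Behavioral OGDA, nothing is added to the payoffs or to the values passed up the tree. We also replace Euclidean projection by softmax, which will keep the essential actions away from probability zero.

### 5.2 Why Convergence Does Not Give the Rate

The left side of (3) is at most $\mathrm{Expl}(\pi)$. A method with exploitability about $t^{-1/2}$ can therefore try an inessential action only about $\sqrt t$ times in $t$ episodes. It learns that action's value only to accuracy about $t^{-1/4}$. If the action were tied for optimality at the limit, an error of this size could appear in the exploitability.

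Anonymous (2026) use strict complementarity only for the comparator. We need it for the limit itself. That limit is a random point of the equilibrium set, whose boundary can contain such ties.

## 6 Last-Iterate Convergence

### 6.1 Main Theorem

For $t\ge3$, set
$$\omega_t:=\ell_t\sqrt{\frac{\log\log t}{t}}.$$

**Theorem 6.1 (Last-iterate rate).** *Fix a finite two-player zero-sum game with perfect recall. Let both players run Algorithm 1 with the same admissible $\ell$ and with estimates satisfying (4). Almost surely, the following statements hold.*

*(a) The profiles $\pi^t$ converge to a Nash equilibrium $\pi^\infty$. At every information set $I$, the support of $\pi^\infty_I$ is exactly the set of maximizers of $v_I(\pi^\infty)$.*

*(b) $\mathrm{Expl}(\pi^t)=O(\omega_t)$ and $\|Z^t-Z(\pi^\infty)\|=O(\ell_t\omega_t)$.*

*The limit and the implicit constants may depend on the game, the schedule, and the sample path.*

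**Corollary 6.2 (Trajectory feedback).** *The estimate (5) satisfies (4). Under trajectory feedback, the exploitability of the strategies actually played, including exploration, is almost surely $O(\omega_t)$. For each game, admissible $\ell$, and $\delta>0$, there is a deterministic $C$ such that, with probability at least $1-\delta$, this exploitability is at most $C\omega_t$ for all $t\ge3$.*

### 6.2 Proof Sketch of Theorem 6.1

We state the five main lemmas here and prove them in Appendix B. The first one isolates all the randomness. Define
$$\Xi^t:=\sum_{r\ge t}\eta_r(\hat v^r-v^r),\qquad\xi_t:=t^{-0.19}.$$

**Lemma 6.3 (Future noise).** *Almost surely, the series $\Xi^t$ converges and $\|\Xi^t\|=O(\xi_t)$. Moreover, $|\Xi^t_{Ia}|=O(\omega_t)$ for every pair with $\inf_tZ^t_{Ia}>0$.*

We now fix a sample path on which Lemma 6.3 holds. The rest of the argument is deterministic. Define
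$$\tilde\theta^t:=S^t+M^t+2\Xi^t,\qquad\tilde\pi^t_I:=\mathrm{softmax}(\tilde\theta_I^t),\qquad\bar\pi^t_I:=\mathrm{softmax}(\bar\theta_I^t).$$
The current sample cancels from the increments of these scores:
$$\tilde\theta^{t+1}-\tilde\theta^t=\eta_t(2v^t-M^t),\qquad\bar\theta^{t+1}-\bar\theta^t=\eta_tM^t. \tag{6}$$
For a comparator profile $\sigma$, define the potential, gap, and local dissipation by
$$\Phi_t(\sigma):=\sum_I\rho^\sigma(I)\big[\mathrm{KL}(\sigma_I\|\tilde\pi_I^t)+\mathrm{KL}(\sigma_I\|\bar\pi_I^t)\big],$$
$$G_t(\sigma):=U_1(\sigma_1,\pi_2^t)-U_1(\pi_1^t,\sigma_2),\qquad D_I^t:=\langle M_I^t,\pi_I^t-\bar\pi_I^t\rangle.$$
We write $a_t\asymp b_t$ when each side is at most a constant multiple of the other.

**Lemma 6.4 (Energy identity).** *The sequence $M^t$ is bounded, and $\pi^t_I(a)\asymp\tilde\pi^t_I(a)\asymp\bar\pi^t_I(a)$. For every $\sigma$,*
$$\Phi_t(\sigma)-\Phi_{t+1}(\sigma)=\eta_t\Big(2G_t(\sigma)+\sum_I\rho^\sigma(I)D_I^t+O(\xi_t)\Big), \tag{7}$$
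*and*
$$0\le D_I^t\asymp\sum_{a,b}\pi_I^t(a)\pi_I^t(b)(M^t_{Ia}-M^t_{Ib})^2. \tag{8}$$

For a vector $w=(w_{Ia})$, let $w^\circ$ be its restriction to the essential pairs, with the mean over $\mathcal A^+(I)$ subtracted at each $I\in\mathcal J$. Define the inessential mass and the total disturbance by
$$P_t:=\sum_{I\in\mathcal J}\sum_{a\notin\mathcal A^+(I)}\pi_I^t(a),\qquad e_t:=P_t+\|(\Xi^t)^\circ\|+\eta_t.$$
A positive sequence $h$ is *slow* if $h_{t+1}/h_t=1+o(\eta_t)$. Every power of $t$ is slow because $\ell_t\to\infty$. A sequence is *negligible* if it is $O(h_t)$ for every slow $h$.

**Lemma 6.5 (Stability on the essential actions).**

*(a) The probabilities of essential actions stay bounded away from zero. Also, $\sum_t\eta_tP_t<\infty$ and $P_t\to0$.*

*(b) For $I\in\mathcal J$, the distributions $\pi_I^t$, $\tilde\pi_I^t$, and $\bar\pi_I^t$ have a common limit $\pi_I^\infty$ with support $\mathcal A^+(I)$. Hence $Z^t$ has a limit $Z^\infty$.*

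*(c) If $h$ is slow, $\sum_t\eta_th_t<\infty$, and $e_t=O(h_t)$, then*
$$\|(v^t)^\circ\|+\|(M^t)^\circ\|=O(h_t),\qquad\|Z^t-Z^\infty\|=O\Big(\sum_{r\ge t}\eta_rh_r\Big).$$

For now, extend $\pi^\infty$ arbitrarily outside $\mathcal J$. This does not affect $\Phi_t(\pi^\infty)$ or $G_t(\pi^\infty)$. Define the best-response values against $Z^\infty$, and their gaps, by
$$v^\infty_{Ia}:=(WZ^\infty)_{Ia}+\sum_{J\in\mathcal C(Ia)}\max_bv^\infty_{Jb},\qquad\gamma_{Ia}:=\max_bv^\infty_{Ib}-v^\infty_{Ia}.$$

**Lemma 6.6 (Limit values).**

*(a) Both $v^t$ and $M^t$ converge to $v^\infty$. If $\gamma_{Ia}>0$, then $\pi_I^t(a)$ is negligible.*

*(b) Essential pairs have gap zero, $Z^\infty$ is a Nash realization pair, and $G_t(\pi^\infty)$ is negligible.*

*(c) If $h$ is slow and $\|Z^t-Z^\infty\|+\xi_t=O(h_t)$, then $\|v^t-v^\infty\|+\|M^t-v^\infty\|=O(h_t)$.*

The central step rules out the ties of Section 5.2.

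**Lemma 6.7 (The limit is strictly complementary).** *If $I\in\mathcal J$ and $a\notin\mathcal A^+(I)$, then $\gamma_{Ia}>0$.*

Its proof applies (7) with two comparators. A tied inessential action would lose probability slowly, so its total future mass would far exceed its current probability. The comparator $\pi^{\rm sc}$ shows that the distance to the limit is at least of the order of this future mass. The comparator $\pi^\infty$ shows that the distance is of smaller order, up to noise. Hence both are dominated by the noise. The action's disadvantage is then summable, and its probability cannot tend to zero.

Lemma 6.7 makes $P_t$ negligible. Lemma 6.3 then gives $e_t=O(\omega_t)$, and Lemma 6.5(c) gives the rate.

### 6.3 Optimality of the Rate

For $p\in[0,1]$, let $\Gamma_p$ be the following game. Chance draws a hidden bit $c$ with mean $p$. The players then choose a row and a column of the payoff matrix
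$$\begin{pmatrix}c&-1\\-1&1\end{pmatrix},$$
without seeing each other's choice. Let $c_1,c_2,\dots$ be the bits in successive episodes.

**Theorem 6.8 (Lower bound).** *Consider any measurable rule that does not know $p$ and computes $\pi^t$ from $c_1,\dots,c_t$ and independent randomness. For Lebesgue-almost every $p$, almost surely in $\Gamma_p$,*
$$\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\;\mathrm{Expl}(\pi^t)>0.$$

This covers all methods that learn from one episode per round, including centralized methods and methods that average their iterates. The proof is in Appendix C.

## 7 Conclusion

In every finite two-player zero-sum game with perfect recall, local updates from sampled counterfactual values converge almost surely in the last iterate at rate $\ell_t\sqrt{\log\log t/t}$. Under trajectory feedback, only the arbitrarily slowly growing factor $\ell_t$ could be removed from a guarantee for all games. Our argument gives no estimate of when this rate takes effect, and that time may be very large. It remains open whether one uncoupled method can combine this rate with the uniform $t^{-1/4}$ guarantee.

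**Reproducibility statement.** The results are theoretical, and no experiments were run. Beyond (2) and (3), the proofs use only standard linear algebra and probability.

## References

Anonymous. Last-iterate convergence of optimistic gradient descent-ascent in behavioral form for extensive-form games. Submission to ICLR 2027, 2026.

arXiv:2612.48891. Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds. Preprint.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. In *NeurIPS*, 2023.

F. A. Dahl. The lagging anchor algorithm: Reinforcement learning in two-player zero-sum games with imperfect information. *Machine Learning*, 49, 2002.

C. A. Desoer. Slowly varying system $\dot x=A(t)x$. *IEEE Transactions on Automatic Control*, 14, 1969.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. In *ICML*, 2025.

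C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

B. Gao and L. Pavel. Second-order mirror descent: Convergence in games beyond averaging and discounting. *IEEE Transactions on Automatic Control*, 2024.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. In *NeurIPS*, 2020.

S. Ito, H. Luo, T. Tsuchiya, and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. In *COLT*, 2025.

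H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *NeurIPS*, 2009.

C.-W. Lee, C. Kroer, and H. Luo. Last-iterate convergence in extensive-form games. In *NeurIPS*, 2021.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

J. S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, 50, 2005.

S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In *ICLR*, 2023.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14, 1996.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

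C. Zhao, Y. Cheng, J. Dong, B. Wang, and S. Li. Learning imperfect information extensive-form games with last-iterate convergence under bandit feedback. In *ICML*, 2025.

M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A Notation

Norms are Euclidean. Implicit constants may depend on the sample path but never on $t$. We write $J\succ I$ when $J$ is a later information set of the same player below $I$.

**The noise tail.** Since $\eta_t\le t^{-0.95}$, the sequence $X_t:=\sum_{r\ge t}\eta_r\xi_r$ satisfies
$$X_t=O(t^{-0.14}),\qquad\sum_t\eta_t\sqrt{X_t}<\infty. \tag{9}$$

**The corrected prediction.** Set $\tilde M^t:=M^t+\Xi^t$. The update of $M$ gives
$$\tilde M^{t+1}=(1-\eta_t)\tilde M^t+\eta_t(v^t+\Xi^t). \tag{10}$$

**Slow sequences.** Sums and products of slow sequences are slow. The sequences $\ell_t$, $\xi_t$, and $\omega_t$ are slow, because their successive ratios are $1+O(1/t)$.

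**Lemma A.1.** *Let $a_t\ge0$, and let $h$ be slow.*

*(a) If $a_{t+1}\le(1-\lambda\eta_t)a_t+C\eta_th_t$ for some $\lambda>0$ and all large $t$, then $a_t=O(h_t)$. In particular, $a_t$ is negligible if this holds with $C=0$.*

*(b) If $R_t:=\sum_{r\ge t}\eta_rh_r$ is finite, then $h_t=o(R_t)$ and $R$ is slow.*

*(c) If $\sum_t\eta_ta_t<\infty$ and $|a_{t+1}-a_t|\le C\eta_t$, then $a_t\to0$.*

*Proof.* For (a), the ratio $b_t=a_t/h_t$ eventually satisfies $b_{t+1}\le(1-\lambda\eta_t/2)b_t+2C\eta_t$. Hence it is bounded.

For (b), fix $N$. When $t$ is large, $h_r\ge h_t/2$ for every $r\ge t$ with $\sum_{t\le j<r}\eta_j\le N$. Thus $R_t\ge Nh_t/2$, which proves $h_t=o(R_t)$. It follows that $R_{t+1}/R_t=1-\eta_th_t/R_t=1+o(\eta_t)$.

For (c), suppose that $a_t\ge\beta>0$. Then $a_r\ge\beta/2$ for every $r\ge t$ with $\sum_{t\le j<r}\eta_j\le\beta/(2C)$. Hence $\sum_{r\ge t}\eta_ra_r\ge\beta^2/(4C)$, which is impossible for large $t$. □

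## B Proofs for Theorem 6.1

### B.1 Proof of Theorem 6.1

By Lemmas 6.6(a) and 6.7, $P_t$ is negligible. Every own ancestor of an essential pair is essential. Lemma 6.5(a) therefore gives $\inf_tZ^t_{Ia}>0$ for all essential pairs, and Lemma 6.3 gives $e_t=O(\omega_t)$. Applying Lemma 6.5(c) with $h=\omega$ yields
$$\|(v^t)^\circ\|=O(\omega_t),\qquad\|Z^t-Z^\infty\|=O\Big(\sum_{r\ge t}\eta_r\omega_r\Big)=O(\ell_t\omega_t).$$
The last estimate uses $\ell_r\le\ell_t(r/t)^{1/20}$.

We next bound the exploitability. The best-response values against $Z^t$ converge to $v^\infty$. By Lemma 6.7, for large $t$ their maximizers at each $I\in\mathcal J$ lie in $\mathcal A^+(I)$. Hence there is a pair $\sigma$ of best responses to $\pi^t$ that uses only essential actions on $\mathcal J$. It has zero own reach outside $\mathcal J$. By (2),
$$\mathrm{Expl}(\pi^t)=\sum_{I\in\mathcal J}\rho^\sigma(I)\langle\sigma_I-\pi_I^t,v_I^t\rangle=O\big(\|(v^t)^\circ\|+P_t\big)=O(\omega_t).$$

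It remains to prove convergence at every information set. By (6), any two actions at any $I$ satisfy
$$(\tilde\theta^{t+1}_{Ia}-\tilde\theta^{t+1}_{Ib})-(\tilde\theta^t_{Ia}-\tilde\theta^t_{Ib})=\eta_t\Big(\gamma_{Ib}-\gamma_{Ia}+O\big(\|v_I^t-v_I^\infty\|+\|M_I^t-v_I^\infty\|\big)\Big). \tag{11}$$
Apply Lemma 6.6(c) with $h_t=\ell_t\omega_t+\xi_t$, for which $\sum_t\eta_th_t<\infty$. By (11), the score difference of any two actions with gap zero has a finite limit. Actions with positive gap have vanishing probability, and $\Xi^t\to0$. Thus $\pi_I^t$ converges to a distribution whose support is $\{a:\gamma_{Ia}=0\}$.

Let $\pi^\infty$ now denote this full limit. It realizes $Z^\infty$, so it is a Nash equilibrium. Continuity gives $v(\pi^\infty)=v^\infty$. □

### B.2 Proof of Corollary 6.2

Consider a terminal history at which the player's last decision is $Jb$. Its probability is $\check Z^t_{Jb}$ times its chance and opponent reach. In (5), the factor $\check Z^t_{Jb}$ cancels in expectation, and $Z^t_{Jb}/Z^t_{Ia}$ is the player's continuation probability after $Ia$. Hence $\hat v^t_{Ia}$ is unbiased for the counterfactual value against the opponent's actual plan. That value is linear in the opponent's plan, so the bias relative to $v^t_{Ia}$ is $O(\varepsilon_t)$.

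The same calculation bounds $\mathbb E[|\hat v^t_{Ia}|\mid\mathcal F_t]$ by the number of terminal histories. Since $Z^t_{Jb}\le Z^t_{Ia}$, we also have $|\hat v^t_{Ia}|\le1/(\varepsilon_tZ^{\rm unif}_{Jb})$. Multiplying these bounds gives the second condition in (4). The third follows from $\check Z^t\ge Z^t/2$. All constants here are deterministic.

Exploitability is Lipschitz in the realization pair, so exploration changes it by $O(\varepsilon_t)=O(\omega_t)$. By Theorem 6.1, the supremum over $t\ge3$ of the played exploitability divided by $\omega_t$ is almost surely finite. Take $C$ to be its $(1-\delta)$-quantile. □

### B.3 Proof of Lemma 6.3

Fix a pair $Ia$, and set $d_t:=\hat v^t_{Ia}-\mathbb E[\hat v^t_{Ia}\mid\mathcal F_t]$. The bias contributes at most $K\sum_{r\ge t}\ell_rr^{-3/2}=O(\ell_t/\sqrt t)$ to $\Xi^t_{Ia}$. This is within both claimed bounds.

The martingale $\sum_t\eta_td_t/\xi_t$ has total variance at most $K\sum_tt^{-1.9+0.5+0.38}<\infty$, so it converges almost surely. Since $\xi_t$ decreases, summation by parts shows that $\sum_{r\ge t}\eta_rd_r$ converges and is $O(\xi_t)$.

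For the second bound, fix an integer $j\ge1$. The martingale differences $d'_t:=d_t\mathbf 1\{Z^t_{Ia}\ge1/j\}$ are bounded by $2Kj$. On the block $2^k\le t<2^{k+1}$, we have $\sum_t\eta_t^2\le\ell_{2^k}^22^{-k}$. Set $\beta_k:=\ell_{2^k}2^{-k/2}\sqrt{\log k}$. The maximal Azuma–Hoeffding inequality gives
$$\Pr\Big(\max_{2^k\le T<2^{k+1}}\Big|\sum_{t=2^k}^T\eta_td'_t\Big|\ge4Kj\beta_k\Big)\le\frac2{k^2}.$$
By Borel–Cantelli, only finitely many of these events occur. Also, $\limsup_k\beta_{k+1}/\beta_k\le2^{-9/20}<1$. Summing over blocks gives $\sum_{r\ge t}\eta_rd'_r=O(\omega_t)$ almost surely. This holds for all $j$ simultaneously. If $\inf_tZ^t_{Ia}>0$, then $d'=d$ for some $j$. □

### B.4 Proof of Lemma 6.4

The sequences $v^t$ and $\Xi^t$ are bounded. By (10), so are $\tilde M^t$ and $M^t$. The scores of $\pi^t$, $\tilde\pi^t$, and $\bar\pi^t$ therefore differ by bounded vectors, which makes their probabilities comparable. Moreover, $\|\tilde\pi^t-\pi^t\|=O(\xi_t)$.

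The function $\theta\mapsto\mathrm{KL}(\sigma_I\|\mathrm{softmax}(\theta))$ has gradient $\mathrm{softmax}(\theta)-\sigma_I$ and a bounded Hessian. By (6), the two divergences at $I$ change in total by
$$\eta_t\langle2v_I^t-M_I^t,\tilde\pi_I^t-\sigma_I\rangle+\eta_t\langle M_I^t,\bar\pi_I^t-\sigma_I\rangle+O(\eta_t^2)=-\eta_t\big(2\langle v_I^t,\sigma_I-\pi_I^t\rangle+D_I^t+O(\xi_t)\big).$$
Multiply by $\rho^\sigma(I)$ and sum over $I$. Applying (2) to both players gives (7).

For $u\in[0,1]$, let $\mu_u:=\mathrm{softmax}(\bar\theta_I^t+2uM_I^t)$. Then $\mu_0=\bar\pi_I^t$ and $\mu_1=\pi_I^t$. Differentiating $\langle M_I^t,\mu_u\rangle$ gives
$$D_I^t=\int_0^1\sum_{a,b}\mu_u(a)\mu_u(b)(M^t_{Ia}-M^t_{Ib})^2\,du.$$
Since $\mu_u(a)\asymp\pi_I^t(a)$ uniformly in $u$, this proves (8). □

### B.5 Proof of Lemma 6.5

**Consequences of the energy identity.** Apply (7) with $\sigma=\pi^{\rm sc}$. The potential, gap, and dissipation are nonnegative, and $\sum_t\eta_t\xi_t<\infty$. Hence $\Phi_t(\pi^{\rm sc})$ is bounded and
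$$\sum_t\eta_t\Big(G_t(\pi^{\rm sc})+\sum_{I\in\mathcal J}D_I^t\Big)<\infty.$$
Bounded divergences keep each essential action away from probability zero under $\tilde\pi^t$ and $\bar\pi^t$, and therefore under $\pi^t$. The own reach of each $I\in\mathcal J$ is then bounded below. By (3) and (8),
$$P_t=O\big(G_t(\pi^{\rm sc})\big),\qquad\|(M^t)^\circ\|^2=O\Big(\sum_{I\in\mathcal J}D_I^t\Big). \tag{12}$$
Thus $\sum_t\eta_tP_t<\infty$. The inessential mass under $\tilde\pi^t$ is comparable to $P_t$ and has increments $O(\eta_t)$. Lemma A.1(c) gives $P_t\to0$, which proves (a).

Set
$$q_t:=(\tilde\theta^t)^\circ,\qquad\bar q_t:=(\bar\theta^t)^\circ,\qquad m_t:=(\tilde M^t)^\circ=\tfrac12(q_t-\bar q_t).$$
The sequences $q_t$ and $\bar q_t$ are bounded. By (12), $\sum_t\eta_t\|m_t\|^2<\infty$. By (10), $\|m_t\|^2$ has increments $O(\eta_t)$. Lemma A.1(c) gives $m_t\to0$. Together with (6), this shows that
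$$q_t-\bar q_t\to0,\qquad\bar q_{t+1}-\bar q_t=o(\eta_t). \tag{13}$$

**The game restricted to essential actions.** Let $\mathcal E$ be the vector space of all $w^\circ$. For $q\in\mathcal E$, consider a profile $\mu$ that plays $\mathrm{softmax}(q_I)$ on $\mathcal A^+(I)$ at each $I\in\mathcal J$. Put $z(q):=Z(\mu)$ and $V(q):=v(\mu)^\circ$. By (1), neither depends on how $\mu$ plays outside $\mathcal J$.

Let $\mathcal K$ be the face of the realization polytope on which all inessential pairs have coordinate zero. Let $\mathcal T$ be its direction space and $\Pi$ the orthogonal projection onto $\mathcal T$. The map $z$ is a diffeomorphism from $\mathcal E$ onto the relative interior of $\mathcal K$, with inverse $Z\mapsto(\log Z)^\circ$. Its derivative $\Lambda(q):\mathcal E\to\mathcal T$ is therefore invertible.

The restriction $W_0:=\Pi W|_{\mathcal T}$ is skew-symmetric. The function in (3) vanishes on $\mathcal K$, so $\Pi WZ^{\rm sc}=0$. Consequently,
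$$n(q):=\Pi Wz(q)=W_0(z(q)-Z^{\rm sc})\in\mathcal N:=\operatorname{range}W_0.$$

Let $H(q)$ be block diagonal with blocks $\rho^\mu(I)(\operatorname{diag}\mu_I-\mu_I\mu_I^{\mathsf T})$ for $I\in\mathcal J$. It is positive definite on $\mathcal E$. Differentiate each player's utility with respect to its own coordinates of $q$. Identity (2) gives $H(q)V(q)$, and the chain rule gives $\Lambda(q)^{\mathsf T}n(q)$. Hence
$$V(q)=H(q)^{-1}\Lambda(q)^{\mathsf T}n(q). \tag{14}$$

**A linear system for the residual.** On $\mathcal J$, the profile $\pi^t$ is within $O(e_t)$ of the profile defined by $q_t$. Values and realization plans are Lipschitz in the profile, so
$$(v^t)^\circ=V(q_t)+O(e_t),\qquad Z^t=z(q_t)+O(e_t). \tag{15}$$
By (6) and (10),
$$\begin{aligned}q_{t+1}-q_t&=\eta_t\big(2V(q_t)-m_t+O(e_t)\big),\\ m_{t+1}-m_t&=\eta_t\big(V(q_t)-m_t+O(e_t)\big).\end{aligned} \tag{16}$$
Also, $n(q_{t+1})-n(q_t)=W_0\Lambda(q_t)(q_{t+1}-q_t)+O(\eta_t^2)$. Thus $Y_t:=(n(q_t),m_t)\in\mathcal N\times\mathcal E$ satisfies
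$$Y_{t+1}=Y_t+\eta_tB(q_t)Y_t+O(\eta_te_t), \tag{17}$$
where, with $H$ and $\Lambda$ evaluated at $q$,
$$B(q)(n,m):=\big(W_0\Lambda(2H^{-1}\Lambda^{\mathsf T}n-m),\;H^{-1}\Lambda^{\mathsf T}n-m\big).$$

**Every eigenvalue of $B(q)$ has negative real part.** Suppose that $B(q)(n,m)=\lambda(n,m)$ for a nonzero vector in the complexification of $\mathcal N\times\mathcal E$, with $\operatorname{Re}\lambda\ge0$. The second component gives $m=H^{-1}\Lambda^{\mathsf T}n/(\lambda+1)$, so $n\ne0$. Let $Q:=\Lambda H^{-1}\Lambda^{\mathsf T}$, which is positive definite on $\mathcal T$. The first component gives
$$W_0Qn=\frac{\lambda(\lambda+1)}{2\lambda+1}\,n.$$
Take the Hermitian inner product with $Qn$. Skew-symmetry and $n^*Qn>0$ show that $\lambda(\lambda+1)/(2\lambda+1)$ has real part zero.

If $\lambda\ne0$, the reciprocal of this number is $1/\lambda+1/(\lambda+1)$, which has positive real part. This is a contradiction. If $\lambda=0$, then $W_0Qn=0$. Writing $n=W_0w$ gives $n^*Qn=-w^*W_0Qn=0$, again a contradiction.

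**Contraction.** The Lyapunov equation $B(q)^{\mathsf T}L+LB(q)=-\mathrm{Id}$ therefore has a unique solution $L(q)$. It is positive definite and smooth in $q$. The norms $\|Y\|_q:=(Y^{\mathsf T}L(q)Y)^{1/2}$ are uniformly equivalent to the Euclidean norm for bounded $q$.

By (13), $B(q_t)-B(\bar q_t)\to0$ and $L(\bar q_{t+1})-L(\bar q_t)=o(\eta_t)$. Uniformly in $Y$, it follows that
$$\|Y+\eta_tB(q_t)Y\|^2_{\bar q_{t+1}}=\|Y\|^2_{\bar q_t}-(1+o(1))\eta_t\|Y\|^2.$$
Set $a_t:=\|Y_t\|_{\bar q_t}$. By (17), there are $\lambda_0>0$ and $C$ such that, for all large $t$,
$$a_{t+1}\le(1-\lambda_0\eta_t)a_t+C\eta_te_t. \tag{18}$$

Since $\sum_t\eta_te_t<\infty$, summing (18) gives $\sum_t\eta_ta_t<\infty$. By (14) and (16), $q_t$ has finite total variation, and hence a limit $q_\infty$. Part (b) follows from (13), $\Xi^t\to0$, and $P_t\to0$, with $Z^\infty=z(q_\infty)$.

Under the hypotheses of (c), inequality (18) and Lemma A.1(a) give $Y_t=O(h_t)$. Equations (14) and (15) bound $(v^t)^\circ$, and $(M^t)^\circ=m_t-(\Xi^t)^\circ=O(h_t)$. Summing (16) gives $\|q_t-q_\infty\|=O(\sum_{r\ge t}\eta_rh_r)$. By (15) and Lemma A.1(b), the same bound holds for $\|Z^t-Z^\infty\|$. □

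### B.6 Proof of Lemma 6.6

Subtracting the definition of $v^\infty$ from (1) gives
$$v^t_{Ia}-v^\infty_{Ia}=(W(Z^t-Z^\infty))_{Ia}+\sum_{J\in\mathcal C(Ia)}\big(\langle\pi_J^t,v_J^t-v_J^\infty\rangle-\langle\pi_J^t,\gamma_J\rangle\big).$$
Iterating down the tree yields
$$\|v_I^t-v_I^\infty\|=O\Big(\|Z^t-Z^\infty\|+\sum_{J\succ I}\langle\pi_J^t,\gamma_J\rangle\Big). \tag{19}$$

We prove (a) by induction from the leaves. If it holds below $I$, then (19) gives $v_I^t\to v_I^\infty$. By (10) and $\sum_t\eta_t=\infty$, we obtain $M_I^t\to v_I^\infty$.

Suppose that $\gamma_{Ia}>0$, and choose $b$ with $\gamma_{Ib}=0$. Identity (11) uses only (6), so it is available here. It shows that $w_t:=\exp(\tilde\theta^t_{Ia}-\tilde\theta^t_{Ib})$ eventually satisfies $w_{t+1}\le(1-\gamma_{Ia}\eta_t/2)w_t$. Hence $w_t$ is negligible by Lemma A.1(a). So is $\pi_I^t(a)=O(w_t)$.

For (b), essential actions have probabilities bounded away from zero, so (a) forces their gaps to vanish. Apply (2) at a strategy that maximizes $v^\infty$ at every own information set, played against the opponent's part of $Z^\infty$. It shows that any strategy $\sigma_i$ falls short of a best response by
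$$\sum_{I\in\mathcal I_i}\sum_a\gamma_{Ia}Z_{Ia}(\sigma).$$
This sum is zero for $\pi_i^\infty$. Thus $Z^\infty$ is a Nash pair and $G_t(\pi^\infty)=\sum_{I,a}\gamma_{Ia}Z^t_{Ia}$, which is negligible by (a).

For (c), part (a) and (19) give $\|v^t-v^\infty\|=O(h_t)$. Equation (10) and Lemma A.1(a) give the same bound for $\tilde M^t-v^\infty$. Finally, $M^t-\tilde M^t=O(\xi_t)$. □

### B.7 Proof of Lemma 6.7

Suppose that the set
$$\mathcal O:=\{Ia:I\in\mathcal J,\ a\notin\mathcal A^+(I),\ \gamma_{Ia}=0\}$$
is nonempty. Fix an essential action $b_I$ at each $I\in\mathcal J$, and define
$$p_t:=\sum_{Ia\in\mathcal O}\exp(\tilde\theta^t_{Ia}-\tilde\theta^t_{Ib_I}).$$
By (11) and Lemma 6.6, $p$ is slow. Since $\tilde\pi_I^t(b_I)$ is bounded below, $p_t\asymp\sum_{Ia\in\mathcal O}\pi_I^t(a)$. The other terms of $P_t$ are negligible, so $P_t\asymp p_t$. In particular, $p_t\to0$ and $\sum_t\eta_tp_t<\infty$.

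Set
$$h_t:=p_t+\xi_t,\qquad R_t:=\sum_{r\ge t}\eta_rh_r.$$
Then $h$ is slow and $e_t=O(h_t)$. By Lemma A.1(b), $R$ is slow and $h_t=o(R_t)$. Apply Lemma 6.5(c) with $h$, and then Lemma 6.6(c) with $R$. They give
$$\|(M^t)^\circ\|=O(h_t),\qquad\|v^t-v^\infty\|+\|M^t-v^\infty\|=O(R_t). \tag{20}$$

**The limit as comparator.** Fix $I\in\mathcal J$, and divide the terms of (8) into three groups.

- If both actions are essential, the term is $O(h_t^2)$ by (20).
- If either action has positive gap, the term is negligible, and hence $O(h_t^2)$.
- Otherwise both gaps vanish and at least one pair lies in $\mathcal O$. The product of the probabilities is $O(p_t)$, and the predictions differ by $O(R_t)$. The term is $O(h_tR_t^2)$.

Thus $D_I^t=O(h_t^2+h_tR_t^2)$. The gap $G_t(\pi^\infty)$ is negligible, and $\Phi_t(\pi^\infty)\to0$ by Lemma 6.5(b). Summing (7) from $t$ to infinity gives
$$\Phi_t(\pi^\infty)=O\Big(\sum_{r\ge t}\eta_rh_r(h_r+R_r^2)+X_t\Big).$$
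Since $h_r=o(R_r)$ and $R_r$ decreases to zero, $\sup_{r\ge t}(h_r+R_r^2)=o(R_t)$. Therefore
$$\Phi_t(\pi^\infty)\le o(R_t^2)+O(X_t). \tag{21}$$

**The strictly complementary comparator.** The potential $\Phi_t(\pi^{\rm sc})$ is a Lipschitz function of $(\tilde\pi_I^t,\bar\pi_I^t)_{I\in\mathcal J}$ on the region where essential probabilities are bounded below. Let $\Phi_\infty(\pi^{\rm sc})$ be its limit. Since $\rho^{\pi^\infty}(I)>0$ on $\mathcal J$, Pinsker's inequality gives
$$|\Phi_t(\pi^{\rm sc})-\Phi_\infty(\pi^{\rm sc})|=O\Big(\sum_{I\in\mathcal J}\big(\|\tilde\pi_I^t-\pi_I^\infty\|+\|\bar\pi_I^t-\pi_I^\infty\|\big)\Big)=O\Big(\sqrt{\Phi_t(\pi^\infty)}\Big).$$
Now sum (7) from $t$ to infinity with $\sigma=\pi^{\rm sc}$, and drop the nonnegative dissipation. By (12) and $p_t\asymp P_t$,
$$R_t=O\Big(\sum_{r\ge t}\eta_rG_r(\pi^{\rm sc})+X_t\Big)=O\Big(\sqrt{\Phi_t(\pi^\infty)}+X_t\Big). \tag{22}$$

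**Contradiction.** Combining (21) and (22) gives $R_t\le o(R_t)+O(\sqrt{X_t})$, so $R_t=O(\sqrt{X_t})$. By (9), $\sum_t\eta_tR_t<\infty$. Equations (11) and (20) now show that $\tilde\theta^t_{Ia}-\tilde\theta^t_{Ib_I}$ has a finite limit for each $Ia\in\mathcal O$. Hence $p_t$ has a positive limit, which contradicts $p_t\to0$. □

## C Proof of Theorem 6.8

Let $x$ be the probability of the first row in $\Gamma_p$. The two columns give player 1 expected payoffs $(p+1)x-1$ and $1-2x$. These lines cross at $x_p=2/(p+3)\in[1/2,2/3]$. Their slopes have opposite signs and absolute value at least one. Hence $\mathrm{Expl}(\pi)\ge|x-x_p|$.

Clip the first-row probability of $\pi^t$ to $[1/2,2/3]$, call the result $x_t$, and set $\hat p_t:=2/x_t-3$. Then
$$|\hat p_t-p|\le8\,\mathrm{Expl}(\pi^t).$$

Draw $p$ uniformly from $[0,1]$. Set $a_t:=\sqrt{\log\log t/t}$, and let $E$ be the event that $|\hat p_t-p|=o(a_t)$. By Fubini's theorem, it suffices to prove $\Pr(E)=0$.

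Let $\bar c_t$ be the mean of the first $t$ bits. Let $\mathcal G_t$ be generated by those bits and the rule's randomness. Given $\mathcal G_t$, the parameter $p$ has the distribution $\mathrm{Beta}(t\bar c_t+1,\,t-t\bar c_t+1)$. Its variance is at most $1/(4(t+3))$, and its mean is within $1/(t+2)$ of $\bar c_t$. Thus
$$\mathbb E[(p-\bar c_t)^2\mid\mathcal G_t]\le1/t. \tag{23}$$

Fix $\beta>0$. For $n\ge3$, define a stopping time and an event by
$$\nu_n:=\inf\{t\ge n:|\hat p_t-\bar c_t|\ge2\beta a_t\},\qquad E_n:=\{\nu_n<\infty,\ |p-\bar c_{\nu_n}|\ge\beta a_{\nu_n}\}.$$
Since $\{\nu_n=t\}\in\mathcal G_t$, Markov's inequality and (23) give
$$\Pr(E_n)\le\sum_{t\ge n}\frac{\Pr(\nu_n=t)}{\beta^2\log\log t}\le\frac1{\beta^2\log\log n}\longrightarrow0.$$

The law of the iterated logarithm gives $\limsup_t|\bar c_t-p|/a_t=\sqrt{2p(1-p)}$ almost surely. On the event $E\cap\{\sqrt{2p(1-p)}>3\beta\}$, every $\nu_n$ is therefore finite almost surely. On the same event, the triangle inequality shows that $E_n$ occurs for all large $n$. By Fatou's lemma, this event has probability zero. Letting $\beta$ decrease to zero gives $\Pr(E)=0$. □
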